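\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Collaborative Video Caching across Equal-Size Caches without Sharing Popularity Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The collaborative caching algorithm of Mahboob, Kar and Chakareski attains $1-O(\epsilon)$ of the optimal delay saving, where $\epsilon$ is the video-to-cache size ratio. It requires all small-cell base stations (SBSs) to hold exactly the same popularity vector, so they must exchange their request logs. We ask whether this exchange is necessary, and show that for caches of equal size it is not. Suppose that the SBSs share a random seed, and that each has its own popularity estimate, correct up to a known factor $e^{\pm\delta}$. We give an algorithm that exchanges no messages and attains $e^{-2\delta}(1-O(\epsilon+\sqrt{\epsilon\delta}))$ of the optimum in expectation. Video sizes are arbitrary, and the constants do not depend on the number of SBSs, the number of videos or the delays. Even a central planner cannot improve the factor $e^{-2\delta}$. For $\delta\le\epsilon$, we show that two caches can be forced to lose $\Omega(\sqrt{\epsilon\delta})$, whatever their computing power. Finally, for unit-size videos, a remote delay at least twice the local one, and an explicit range of library and sample sizes, we determine the minimax excess delay when popularities are learned from requests. Not sharing the logs of $N$ SBSs multiplies it by $\Theta(\sqrt N)$.
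\end{abstract}

\section{Introduction}
A group of small-cell base stations (SBSs) joined by a fast local network can act as one large video cache. The most popular videos should be replicated, and each of the next most popular should be stored once, somewhere in the group. The SBSs must therefore divide these videos among themselves.

Mahboob, Kar and Chakareski \cite{mkc} showed that they can do so without negotiating. In their Collaborative Caching Algorithm (CCA), every SBS computes the whole placement and stores its own part. The result is within a factor $1-O(\epsilon)$ of the optimum, where $\epsilon$ is the largest video-to-cache size ratio. The parts fit together because every SBS starts from the same popularity vector, and this is arranged by circulating the request logs.

In their model, however, all SBSs face the same popularities, so each could estimate them from its own users. \emph{Do the SBSs need to exchange anything at all?} The obstacle is disagreement. With private estimates, CCA can lose a constant fraction of the optimum however small the errors are. Dividing the videos by a fixed hash function avoids disagreement, but loads the caches unevenly and can lose $\Theta(\sqrt\epsilon)$.

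In this paper we answer the question for caches of a common size, which is the setting of the experiments in \cite{mkc}. We assume a random seed shared in advance, and private estimates within a known factor $e^{\pm\delta}$ of the truth. Our \emph{Silent Caching Algorithm (SCA)} loses the factor $e^{-2\delta}$ that such errors can cost a central planner, and only $O(\epsilon+\sqrt{\epsilon\delta})$ more (Theorems~\ref{th:unit} and~\ref{th:general}). Thus the $1-O(\epsilon)$ guarantee survives when $\delta=O(\epsilon)$, and silence is a lower-order cost when $\epsilon\ll\delta\le1$. For unit-size videos and a range of window lengths, we then find the minimax cost of learning without sharing logs, up to constants (Theorem~\ref{th:online}). We also show that, with unequal video sizes, no silent algorithm has loss $O(\delta)$ as $\delta\to0$ (Theorem~\ref{th:lower}).

SCA does not try to make the SBSs agree on a placement. They agree, approximately, only on who \emph{would be responsible} for each video if it were cached. Each SBS then decides alone what to store.

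\section{Related Work}
Cooperative placement with known popularities is studied in \cite{borst,femto,mkc}. Leconte et al.\ \cite{leconte} compare local and global popularity estimation. Leonardi and Neglia \cite{ln} coordinate caches without direct messages, but each request carries a bit telling whether the content is available elsewhere. Our SBSs receive no such feedback.

Consistent hashing \cite{karger} assigns objects to caches without regard to popularity. Bounded-load and history-independent assignments \cite{mtz,berger,bender} balance a given set of objects, and move few of them when one is added or removed. In our problem, arbitrarily small errors can change the entire set of videos that appear worth caching. Lipschitz algorithms \cite{ky,lvyz} stabilize the whole solution under $\ell_1$ changes of the weights. Trading an approximation error $\eta$ against a Lipschitz constant of order $1/\eta$, as in \cite{ky}, leads to a loss of the form $\eta+\delta/\eta\ge2\sqrt\delta$.

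The closest work is on multi-player bandits without communication \cite{bb,bbs,ls}. Bubeck, Budzinski and Sellke \cite{bbs} let players with nearby estimates choose distinct good arms out of $K$. With full feedback, their bound on the loss per player is $O(K^4)$ times the estimation error. That problem has no sizes and no useful replicas. Their bound is linear in the error, which is better than ours for fixed $K$ as $\delta\to0$, but it is vacuous for a large library. Our approximation guarantees do not involve $K$.

We borrow several ideas. Random decision boundaries with safety margins, and lower bounds along a path of estimates, appear in \cite{bb,bbs,ls}. Absorbing a change of input into a shift of the noise comes from \cite{kv}. Balancing by recursive bisection goes back to \cite{akt}. Cycle decompositions with consistent tie-breaking were applied to multiple knapsacks in \cite{dg}.

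\section{Model and Formulation}
There are $N\ge2$ SBSs, each with cache size $C$, and we write $M=NC$. There are $K$ videos. Video $k$ has popularity $\pi_k$, size $s_k$ and density $w_k=\pi_k/s_k$. We scale sizes so that $\max_k s_k=1$, and put $\epsilon=1/C\le1$. A request has delay $0$ if its own SBS holds the video, $d\ge0$ if only other SBSs hold it, and $D>d$ otherwise.

Let $B=N(D-d)$. The Collaborative Caching Problem of \cite{mkc} is to choose sets $S_1,\dots,S_N$, each of total size at most $C$, that maximize
\begin{equation}
F=d\sum_i\pi(S_i)+B\,\pi\Big(\bigcup_i S_i\Big).
\end{equation}
We denote the optimum by $\OPT$. If $\sum_k\pi_k=1$, the average delay is $D-F/N$, and we call $(\OPT-F)/N$ the \emph{excess delay}.

An algorithm is \emph{silent} if $S_i$ depends only on $i$, the system parameters, a shared random seed independent of $\pi$, and the private estimate $\pi^i$ of SBS $i$. This restricts the placement only; videos are still delivered over the local network. The estimates are \emph{$\delta$-accurate} if
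\begin{equation}
e^{-\delta}\pi_k\le\pi^i_k\le e^{\delta}\pi_k\qquad\forall i,\ \forall k.
\end{equation}
The bound $\delta>0$ is known. Our guarantees hold even if the errors are chosen by an adversary who sees the seed.

We use the following relaxation. Take one fractional knapsack of capacity $M$. Video $k$ contributes a first copy, of size $s_k$ and density $(d+B)w_k$, and extra copies, of total size $(N-1)s_k$ and density $dw_k$. Let $h(t)$ be the total size of the videos with $dw_k>t$, and let $a(t)$ be the total size of
$$A(t)=\{k: dw_k\le t<(d+B)w_k\}.$$
Greedy filling is optimal, and its value is
\begin{equation}
F^*=\int_0^\infty m(t)\,dt,\quad m(t)=\min\{M,\,Nh(t)+a(t)\}.
\label{eq:fstar}
\end{equation}
Clearly $\OPT\le F^*\le ND\sum_k\pi_k$.

\section{Algorithm and Analysis}
The seed gives each video a random \emph{home} SBS, and a \emph{toll} for giving the video to any other SBS. The tolls must be small enough that balancing the caches is cheap. They must also be random enough that a small error rarely changes a decision. The following construction has both properties, with constants independent of $N$.

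Place the SBSs at the leaves of a binary tree in which every node divides its leaves as evenly as possible. Let $N_v$ be the number of leaves below node $v$, and let $q_v$ be the fraction of them below its left child. For each internal node $v$ and video $k$, draw an independent logistic variable $L_{v,k}$ of scale $1$, located so that $\Pr(L_{v,k}>0)=q_v$. Given $\theta>0$, the steps from $v$ to its left and right children cost, respectively,
\begin{equation}
\theta\sqrt{N_v}\,(-L_{v,k})_+\quad\mbox{and}\quad\theta\sqrt{N_v}\,(L_{v,k})_+ .
\end{equation}
The toll $c_{i,k}$ is the cost of the path from the root to $i$. Almost surely exactly one SBS has zero toll. This is the home of $k$, and it is uniformly distributed.

SCA has a second parameter $\Delta>0$, and works in three phases.

\noindent\textbf{Phase I (Scoring):} Given popularities and a level $\Lambda>0$, define the \emph{scores}
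\begin{equation}
\alpha_k=\min\Big\{1,\frac{(d+B)w_k}{\Lambda}\Big\},\quad
\beta_k=\min\Big\{1,\frac{dw_k}{\Lambda}\Big\}.
\label{eq:scores}
\end{equation}
SBS $i$ computes scores $\alpha^i,\beta^i$ from $\pi^i$, at level $4F^*(\pi^i)/M$.

\noindent\textbf{Phase II (Claiming):} Let SBS $j$ own an amount $y_{j,k}$ of video $k$, drop an amount $o_{j,k}$, add a replica amount $z_{j,k}$, and so store $f_{j,k}$. Write $x_{j,k}=y_{j,k}-o_{j,k}$. The program $P(\alpha,\beta,c)$ is
\begin{align*}
\mbox{maximize }\ &\sum_{j,k}\big(\alpha_kx_{j,k}+\beta_kz_{j,k}-c_{j,k}y_{j,k}\big)\\
\mbox{subject to }\ &\sum_jy_{j,k}=s_k,\qquad\sum_kf_{j,k}\le C,\\
&f_{j,k}=y_{j,k}-o_{j,k}+z_{j,k},\\
&y_{j,k},\,o_{j,k},\,z_{j,k},\,f_{j,k}\in[0,s_k].
\end{align*}
It is a minimum-cost flow problem with $O(NK)$ arcs. Let $e_{i,k}$ be the unit vector of the toll $c_{i,k}$. SBS $i$ \emph{claims} the amount $\hat y_{i,k}$ of video $k$ that it would still own if this one toll were raised by $2\Delta$. The margin prevents conflicts between claims based on different estimates.

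\noindent\textbf{Phase III (Filling):} SBS $i$ fills its cache greedily, counting the first-copy bonus $B$ only for what it claims.

\begin{algorithm}
Generate the tolls $c$ from the shared seed.\\
\textbf{\underline{Phase I (Scoring)}:}\\
Compute $\alpha^i,\beta^i$ from $\pi^i$ by (\ref{eq:scores}).\\
\textbf{\underline{Phase II (Claiming)}:}\\
\For{each video $k$}{
Let $\hat y_{i,k}$ be the value of $y_{i,k}$ in any optimum of $P(\alpha^i,\beta^i,c+2\Delta e_{i,k})$.}
\textbf{\underline{Phase III (Filling)}:}\\
Cache videos in decreasing order of $(\pi^i_k/s_k)(d+B\hat y_{i,k}/s_k)$, stopping at the first one that does not fit.
\caption{Silent Caching Algorithm (SCA) at SBS $i$ (\textbf{Input:} $d,D,\pi^i,s,\theta,\Delta$)}
\end{algorithm}

\subsection{Silent Caching for Unit Video Sizes}
We start with the case in which no rounding is needed. All proofs are in the Appendix, and we have not optimized the constants.

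\begin{theorem}\label{th:unit}
Let $s_k=1$ for all $k$, let the common cache size $C$ be an integer, and let the estimates be $\delta$-accurate. With $\Delta=2\delta$ and $\theta=\sqrt{\Delta/\epsilon}$, SCA satisfies
$$\E F\ \ge\ e^{-2\delta}\big(1-136\sqrt{\epsilon\delta}-e^{-C/2}\big)\,\OPT .$$
\end{theorem}

The middle term comes from a trade-off. Balancing the caches costs $O(\theta)$ in tolls per \emph{cache}, which is a relative loss of $O(\theta\epsilon)$. The margins give up a fraction $O(\delta/\theta)$ of the claims.

\subsection{Silent Caching for Arbitrary Video Sizes}
With arbitrary sizes, ownership of a video may be split. Keeping $\theta$ above a constant makes it unlikely that many valuable fragments collect at one SBS.

\begin{theorem}\label{th:general}
Let the video sizes be arbitrary, the cache sizes equal, and the estimates $\delta$-accurate. With $\Delta=2\delta$ and $\theta=6+\sqrt{\Delta/\epsilon}$, SCA satisfies
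$$\E F\ \ge\ e^{-2\delta}\big(1-136\sqrt{\epsilon\delta}-491\epsilon\big)\,\OPT .$$
In particular, $\E F\ge(1-O(\epsilon+\delta))\,\OPT$.
\end{theorem}

This version also needs no directory of cache contents. The proof credits the bonus $B$ only to copies at SBSs with $c_{i,k}\le1$. These SBSs are determined by the seed, and there are at most two of them in expectation. The guarantee therefore persists if a locally missing video is sought only there.

\subsection{Distributed and Online Implementation}
Now let $\sum_k\pi_k=1$, and suppose that in one window each SBS sees $n$ independent requests drawn from $\pi$. We run SCA with the fixed level $\Lambda=4ND/M$. Each SBS uses the empirical frequencies of half of its requests in Phase I, and those of the other half in Phase III. The \emph{minimax excess delay} of a class of algorithms is the least expected excess delay that one of them guarantees for all $\pi$.

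\begin{theorem}\label{th:online}
Let $s_k=1$ for all $k$, let the common cache size $C$ be an integer, and suppose that $D\ge2d$, $K\ge2NC$ and
$$NC\ \le\ n\ \le\ NC^3/\ln(4NKC).$$
The minimax excess delay of silent algorithms is $\Theta(D\sqrt{NC/n})$, and SCA attains it. If the SBSs pool their logs, the minimax excess delay is $\Theta(D\sqrt{C/n})$. All constants are absolute.
\end{theorem}

In this range, sharing the logs is worth its $N$-fold increase in the number of samples and, up to constants, nothing more.

\section{Performance Limits}
\subsection{Comparison with the Optimal Solution}
\begin{theorem}\label{th:lower}
(a) For unit sizes, integral $C$ and $K\ge M$, no algorithm guarantees $\E F>(e^{-2\delta}+M/K)\,\OPT$ from $\delta$-accurate estimates, even if it sees all of them.

(b) Let $N=2$ and $d=0$. There are video and cache sizes with arbitrarily small $\epsilon$ for which the following holds. For every $\delta\in(0,\epsilon]$, every silent algorithm has a $\delta$-accurate input on which $\E F\le(1-\Omega(\sqrt{\epsilon\delta}))\,\OPT$. The constant is absolute.
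\end{theorem}

By (a) and Theorem~\ref{th:general}, the best relative loss over all libraries is $\Theta(\delta)$ for $\epsilon\le\delta\le1$. SBSs with a \emph{common} estimate could solve the problem exactly for it and lose at most $2\delta$. Hence (b) exhibits a cost that is due to silence alone.

\subsection{Comparison with Other Caching Methods}
Take $d=0$ and $M$ equally popular unit-size videos, with arbitrarily small i.i.d.\ continuous estimation errors. If each SBS runs CCA on its own estimate, the caches hold independent uniformly random sets. The expected ratio to $\OPT$ is $1-(1-1/N)^N\le3/4$. If each SBS instead stores only videos assigned to it by a uniform hash, its load is binomial with mean $C$. It then leaves $\Theta(\sqrt C)$ slots empty in expectation, and the ratio is $1-\Theta(\sqrt\epsilon)$. By Theorem~\ref{th:unit}, the limiting ratio of SCA as $\delta\to0$ is at least $1-e^{-1/(2\epsilon)}$.

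\section{Conclusion}
For caches of equal size, a shared seed can replace the exchange of request logs, at a relative cost of $O(\epsilon+\sqrt{\epsilon\delta})$ beyond the estimation error. SCA is slower than CCA, since each SBS solves up to $K$ flow problems. Its proven constants are large, and we have not tested it on traces.

Two questions remain. The first concerns unequal cache sizes, which CCA allows and we do not treat. There the right share of each SBS itself depends on the popularities. The second concerns arbitrary video sizes with $\delta\ll\epsilon$, where a gap remains between $\Omega(\sqrt{\epsilon\delta})$ and $O(\epsilon)$.

\begin{thebibliography}{99}
\bibitem{mkc} S. Mahboob, K. Kar, and J. Chakareski, ``Decentralized collaborative video caching in 5G small-cell base station cellular networks,'' arXiv:2109.00369, 2021.
\bibitem{borst} S. Borst, V. Gupta, and A. Walid, ``Distributed caching algorithms for content distribution networks,'' in \emph{IEEE INFOCOM}, 2010.
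\bibitem{femto} K. Shanmugam, N. Golrezaei, A. Dimakis, A. Molisch, and G. Caire, ``FemtoCaching: Wireless content delivery through distributed caching helpers,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{leconte} M. Leconte et al., ``Placing dynamic content in caches with small population,'' arXiv:1601.03926, 2016.
\bibitem{ln} E. Leonardi and G. Neglia, ``Implicit coordination of caches in small cell networks under unknown popularity profiles,'' arXiv:1804.01895, 2018.
\bibitem{karger} D. Karger et al., ``Web caching with consistent hashing,'' \emph{Computer Networks}, 1999.
\bibitem{mtz} V. Mirrokni, M. Thorup, and M. Zadimoghaddam, ``Consistent hashing with bounded loads,'' in \emph{SODA}, 2018.
\bibitem{berger} A. Berger, W. Kuszmaul, A. Polak, J. Tidor, and N. Wein, ``Memoryless worker-task assignment with polylogarithmic switching cost,'' in \emph{ICALP}, 2022.
\bibitem{bender} M. Bender, W. Kuszmaul, E. Shi, and R. Silver, ``History-independent load balancing,'' arXiv:2602.11953, 2026.
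\bibitem{ky} S. Kumabe and Y. Yoshida, ``Lipschitz continuous algorithms for graph problems,'' in \emph{FOCS}, 2023.
\bibitem{lvyz} Q. Liu, G. Velegkas, Y. Yoshida, and F. Zhou, ``Pointwise Lipschitz continuous graph algorithms,'' arXiv:2405.08938, 2024.
\bibitem{bb} S. Bubeck and T. Budzinski, ``Coordination without communication: Optimal regret in two players multi-armed bandits,'' in \emph{COLT}, 2020.
\bibitem{bbs} S. Bubeck, T. Budzinski, and M. Sellke, ``Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions,'' in \emph{COLT}, 2021.
\bibitem{ls} A. Liu and M. Sellke, ``The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication,'' arXiv:2202.09653, 2022.
\bibitem{kv} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, 2005.
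\bibitem{akt} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, 1984.
\bibitem{dg} S. Dughmi and A. Ghosh, ``Truthful assignment without money,'' arXiv:1001.0436, 2010.
\bibitem{amo} R. Ahuja, T. Magnanti, and J. Orlin, \emph{Network Flows}. Prentice Hall, 1993.
\end{thebibliography}

\appendix

\section*{Proof of Theorem~\ref{th:unit}}
Steps 1--3 hold for arbitrary video sizes and all $\theta,\Delta>0$, and will be reused. We use the following consequence of $(x-u)_+\le x^2/(4u)$: for $u>0$,
\begin{equation}
\E(Y-\E Y-u)_+\le\mathrm{Var}(Y)/(4u).
\label{eq:var}
\end{equation}

\noindent\textbf{Step 1:} \underline{The tolls.}
A node has at least $3/2$ times as many leaves as either child, so $q_v\in[1/3,2/3]$. Summing over the internal nodes above a leaf $i$ gives
\begin{equation}
\sum_{v\text{ above }i}N_v^{-1/2}\le\frac{2^{-1/2}}{1-\sqrt{2/3}}<4 .
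\label{eq:path}
\end{equation}
Summing this over $i$ gives $\sum_v\sqrt{N_v}<4N$.

\begin{lemma}\label{lem:shift}
Let $g(c)\ge0$ be unchanged when one constant is added to all tolls of video $k$. For every $i$ and real $u$,
$$e^{-4|u|/\theta}\,\E g(c)\le\E g(c+ue_{i,k})\le e^{4|u|/\theta}\,\E g(c).$$
\end{lemma}
\begin{IEEEproof}
Condition on the other videos and drop the index $k$. Below every node there is a path of zero cost. Hence $\theta\sqrt{N_v}L_v$ equals the least toll under the right child of $v$ minus the least toll under its left child. Conversely, define $L$ by this formula from any $c\in\mathbb R^N$. The costs along each path then telescope to $c_j-\min_l c_l$. So the vectors $L$ correspond bijectively to toll vectors modulo constants.

Adding $u$ to $c_i$ changes $L_v$ only for $v$ above $i$. The change is at most $|u|/(\theta\sqrt{N_v})$, and it depends only on the variables strictly below $v$. The induced map on $L$ is thus a composition of shears, and preserves Lebesgue measure. The logistic log-density is $1$-Lipschitz, so by (\ref{eq:path}) the map changes the joint log-density by at most $4|u|/\theta$.
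\end{IEEEproof}

\begin{lemma}\label{lem:balance}
Fixed weights $g_k\in[0,1]$ can be split as $g_k=\sum_ig_{i,k}$, with $g_{i,k}\ge0$ depending on the tolls, so that all SBSs receive the same total weight and $\E\sum_{i,k}c_{i,k}g_{i,k}\le20N\theta$.
\end{lemma}
\begin{IEEEproof}
Work down from the root. At node $v$, send left the fraction $q=q_v$ of the arriving weight that has the largest $L_{v,k}$, splitting one video if needed. Every leaf receives the same weight.

The weights arriving at $v$ are independent of the variables at $v$. Condition on them, and let $G>0$ be their sum. Let $Y(t)$ be the arriving weight with $L_{v,k}>t$. In units of $\theta\sqrt{N_v}$, the weight sent right pays $\int_0^\infty(Y(t)-qG)_+\,dt$. Substitute $p=\Pr(L_{v,k}>t)$, so that $\E Y=pG$ and $|dp|=p(1-p)\,dt$. The expected payment is
$$\int_0^q\frac{\E(Y-qG)_+}{p(1-p)}\,dp .$$
For $p\le q/2$, use (\ref{eq:var}) with $\mathrm{Var}(Y)\le Gp(1-p)$. The integrand is at most $1/(2q)$, so this range contributes at most $1/4$. For $q/2\le p\le q$ we have $p(1-p)\ge5/36$. By Hoeffding's inequality, this range contributes at most
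$$\frac{36}5\int_{-\infty}^q\int_{(q-p)G}^\infty e^{-2u^2/G}\,du\,dp=\frac95 .$$
The weight sent left is treated symmetrically. Node $v$ therefore costs less than $5\theta\sqrt{N_v}$ in expectation. Summing over $v$ proves the lemma.
\end{IEEEproof}

\noindent\textbf{Step 2:} \underline{Consistency of the claims.}
View $P$ as a circulation on a hub and nodes $k$, $(j,k)$ and $j$. The hub sends the fixed amount $s_k$ to $k$. The arcs $k\to(j,k)\to j$ carry $y_{j,k}$ and $f_{j,k}$. Node $(j,k)$ sends $o_{j,k}$ to the hub and receives $z_{j,k}$ from it. Node $j$ returns at most $C$ to the hub. Up to the constant $\sum_k\alpha_ks_k$, the objective is
$$\sum_{j,k}\big(\beta_kz_{j,k}-\alpha_ko_{j,k}-c_{j,k}y_{j,k}\big).$$
Thus \emph{scores appear only on arcs at the hub}.

We use two standard facts \cite{amo}. First, with integral bounds the vertices of the feasible set are integral. Second, the difference $\phi'-\phi$ of two feasible flows is a sum of flows $\gamma$ around simple cycles, each agreeing in sign with $\phi'-\phi$ on every arc it uses. In particular, $\phi+\gamma$ and $\phi'-\gamma$ are feasible.

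Fix $\Lambda\ge4F^*/M$, and let $\alpha,\beta$ be the scores of the true $\pi$ at this level. The \emph{reference flow} is the optimum of $P(\alpha,\beta,c)$ that has the largest value
$$V=\sum_{j,k}w_k(df_{j,k}+Bx_{j,k}),$$
with remaining ties broken by the lexicographically smallest $(y,o,z,f)$. It is a vertex, and it is unchanged when a constant is added to all tolls of one video. We write its coordinates as $y_{j,k}(c)$, and so on, and omit the argument at the actual tolls. In it, $o_{j,k}$ and $z_{j,k}$ are never both positive, since lowering both would give a preferred flow. Hence $x_{j,k}=\min\{y_{j,k},f_{j,k}\}\ge0$.

\begin{lemma}\label{lem:compare}
(a) Suppose that two sets of scores differ by less than $\Delta$ in every coordinate. Let $\phi$ be optimal for the first with any tolls $c$, and let $\phi'$ be optimal for the second with tolls $c+2\Delta e_{i,k}$. Then $y'_{i,k}\le y_{i,k}$.

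(b) For $u\ge0$, the reference flow satisfies $x_{i,k}(c+ue_{i,k})\le x_{i,k}(c)$.
\end{lemma}
\begin{IEEEproof}
(a) Otherwise some cycle $\gamma$ of $\phi'-\phi$ increases $y_{i,k}$. By optimality, its gain is at most $0$ in the first program and at least $0$ in the second. A simple cycle uses at most two arcs at the hub. So, per unit of flow, the change of scores adds less than $2\Delta$ to its gain, while the change of toll subtracts $2\Delta$. This is a contradiction.

(b) Let $\phi,\phi'$ be the reference flows at $c$ and $c+ue_{i,k}$. Suppose that a cycle $\gamma$ of $\phi'-\phi$ does not decrease $y_{i,k}$. Its gain in the second program is then at most its gain in the first, so both gains are zero. The tie-breaking rule now prefers either $\phi+\gamma$ to $\phi$ or $\phi'-\gamma$ to $\phi'$, a contradiction. So every cycle lowers $y_{i,k}$ by its flow amount, and changes $o_{i,k}$ by at most that amount. No cycle raises $x_{i,k}$.
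\end{IEEEproof}

Call the SBSs \emph{aligned} if all their scores differ from $\alpha,\beta$ by less than $\Delta$. Put $x^-_{i,k}=x_{i,k}(c+4\Delta e_{i,k})$. Lemma~\ref{lem:compare}(b) gives $x^-_{i,k}\le x_{i,k}$. For aligned SBSs, two applications of Lemma~\ref{lem:compare}(a) give
\begin{equation}
x^-_{i,k}\le y_{i,k}(c+4\Delta e_{i,k})\le\hat y_{i,k}\le y_{i,k}.
\label{eq:sandwich}
\end{equation}
In particular, $\sum_i\hat y_{i,k}\le s_k$. With $b_{i,k}=w_k(d+B\hat y_{i,k}/s_k)$, every placement therefore satisfies
\begin{equation}
F\ge\sum_i\sum_{k\in S_i}s_kb_{i,k}.
\label{eq:decouple}
\end{equation}
This separates the caches. Let $W_i$ be the optimum of the fractional knapsack with capacity $C$, sizes $s_k$ and densities $b_{i,k}$. We shall bound $\sum_iW_i$ from below by a function of the seed alone.

Let $T_i=\{k:f_{i,k}>0\}$. Outside $T_i$ we have $x^-_{i,k}=x_{i,k}=0$. So (\ref{eq:sandwich}) gives
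\begin{equation}
\sum_i\sum_{k\in T_i}s_kb_{i,k}\ge V^-:=\sum_{i,k}w_k(df_{i,k}+Bx^-_{i,k}).
\label{eq:T}
\end{equation}

\noindent\textbf{Step 3:} \underline{The value of the reference flow.}
Given $y$, cache $i$ faces a fractional knapsack. Video $k$ offers it a piece of size $y_{i,k}$ and density $(d+B)w_k$, and a piece of size $s_k-y_{i,k}$ and density $dw_k$. The pieces of density above $t$ have total size
$$X_i(t)=h(t)+\sum_{k\in A(t)}y_{i,k}.$$
Filling by density maximizes both $V$ and the total score $U=\sum_{i,k}(\alpha_kx_{i,k}+\beta_kz_{i,k})$. Hence
$$V=\int_0^\infty\sum_i\min\{C,X_i(t)\}\,dt\le F^*,$$
and $\Lambda U$ is the same integral over $[0,\Lambda]$.

Since $m$ is nonincreasing, $m(t)\le F^*/t$. Therefore
\begin{equation}
\sum_iX_i(t)=Nh(t)+a(t)=m(t)\le\frac M4\quad(t\ge\Lambda).
\label{eq:high}
\end{equation}
With $R=\sum_i\int_\Lambda^\infty(X_i(t)-C)_+\,dt$, it follows that
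\begin{equation}
V=\Lambda U+\int_\Lambda^\infty m(t)\,dt-R.
\label{eq:V}
\end{equation}

To bound $U$, we construct a competing flow. Let the greedy solution in (\ref{eq:fstar}) take a fraction $u_k$ of the first copy of $k$, and a fraction $u'_k\le u_k$ of its extra copies. Apply Lemma~\ref{lem:balance} to $g_k=s_k(u_k-u'_k)$. Let SBS $i$ own and store the amount $g_{i,k}$. The home of $k$ owns the remaining $s_k-g_k$ and stores $s_ku'_k$ of it. Every other SBS stores a replica amount $s_ku'_k$.

All caches have the same load, which is at most $C$. The total score is $\Lambda^{-1}\int_0^\Lambda m(t)\,dt$, and the expected toll is at most $20N\theta$. The reference flow is optimal and pays nonnegative tolls, so
$$\Lambda\,\E U\ge\int_0^\Lambda m(t)\,dt-20N\theta\Lambda .$$
By Lemma~\ref{lem:shift}, $\E x^-_{i,k}\ge e^{-16\Delta/\theta}\,\E x_{i,k}$. Thus $\E V^-\ge\E V-16\Delta F^*/\theta$. Combining these bounds with (\ref{eq:V}), $N=\epsilon M$ and $F^*\le M\Lambda/4$, we obtain
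\begin{equation}
\E V^-\ge F^*-M\Lambda\Big(20\theta\epsilon+\frac{4\Delta}\theta\Big)-\E R.
\label{eq:master}
\end{equation}

\noindent\textbf{Step 4:} \underline{Unit sizes.}
The reference flow is now integral, so $|T_i|\le C$. By (\ref{eq:T}), aligned SBSs satisfy $\sum_iW_i\ge V^-$.

Suppose that $X_i(t)>C$ for some $t\ge\Lambda$. Then cache $i$ is offered at least $C+1$ pieces of score $1$. It owns no video whose home is elsewhere, because returning that video would save a toll and lose no score. Hence $(X_i(t)-C)_+\le(Y-C)_+$, where $Y$ is $h(t)$ plus the number of videos in $A(t)$ with home $i$.

By (\ref{eq:high}), $Y$ is a sum of independent indicators with mean at most $C/4$. So
$$\Pr(Y\ge C)\le4^{-C}\,\E4^Y\le4^{-C}e^{3C/4}\le e^{-C/2}.$$
Since $h(t)\le C$, the excess $(Y-C)_+$ is at most the number of $k\in A(t)$ with home $i$ for which the other terms of $Y$ sum to at least $C$. By independence, $\E(Y-C)_+\le e^{-C/2}a(t)/N$. Summing over $i$ and integrating gives $\E R\le e^{-C/2}F^*$. With $\theta=\sqrt{\Delta/\epsilon}$, (\ref{eq:master}) becomes
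\begin{equation}
\E V^-\ge(1-e^{-C/2})F^*-24M\Lambda\sqrt{\epsilon\Delta}.
\label{eq:unit}
\end{equation}

Finally, take $\Lambda=4F^*/M$ and $\Delta=2\delta$. As $F^*$ is monotone and homogeneous in $\pi$, each SBS computes $w_k/\Lambda$ within a factor $e^{\pm2\delta}$. Its scores err by at most $1-e^{-2\delta}<\Delta$, so the SBSs are aligned. Phase III solves the knapsack of SBS $i$ exactly, for densities within a factor $e^{\pm\delta}$ of $b_{i,k}$. So (\ref{eq:decouple}) gives $F\ge e^{-2\delta}\sum_iW_i$. The theorem follows from (\ref{eq:unit}), $96\sqrt2<136$ and $F^*\ge\OPT$.

\section*{Proof of Theorem~\ref{th:general}}
Take $\Lambda=4F^*/M$. The SBSs are aligned as before. The new difficulty is that $T_i$ may not fit in cache $i$.

Let $\rho_i$ be the number of videos with $0<f_{i,k}<s_k$. Then $T_i$ has total size at most $C+\rho_i$. We claim that $\sum_i\rho_i\le2N$. Consider the arcs $y_{j,k},o_{j,k},z_{j,k},f_{j,k}$ whose flow lies strictly between $0$ and $s_k$. They form a forest, because the reference flow is a vertex. By flow conservation, no node $k$ or $(j,k)$ has degree exactly one in this forest. The degrees in a forest sum to at most twice the number of nodes, minus two. So the degrees of the hub and the $N$ cache nodes sum to at most $2N$, which proves the claim.

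Next, $y_{i,k}>0$ implies $c_{i,k}\le1$, since returning ownership to the home loses at most $1$ in score per unit. The event $c_{i,k}\le1$ says that $i$ has a least toll for $k$ under $c-e_{i,k}$. By Lemma~\ref{lem:shift} and $\theta\ge6$, its probability is at most $e^{4/\theta}/N\le2/N$. Define
$$\bar X_i(t)=h(t)+\sum_{k\in A(t)}s_k\mathbf 1[c_{i,k}\le1]\ \ge\ X_i(t),$$
and define $\bar R\ge R$ by using $\bar X_i$ in place of $X_i$. For $t\ge\Lambda$, (\ref{eq:high}) gives $\E\bar X_i(t)\le C/2$. Independence gives $\mathrm{Var}\,\bar X_i(t)\le2a(t)/N$. By (\ref{eq:var}), $\E(\bar X_i(t)-C)_+\le a(t)/(NC)$, and so $\E\bar R\le\epsilon F^*$.

If $b_{i,k}>t$, then either $dw_k>t$, or $k\in A(t)$ and $y_{i,k}\ge\hat y_{i,k}>0$. So the videos of $T_i$ with $b_{i,k}>t$ have total size at most $\min\{C+\rho_i,\bar X_i(t)\}$. Trimming $T_i$ fractionally to size $C$, lowest density first, therefore loses at most
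$$\Lambda\rho_i+\int_\Lambda^\infty(\bar X_i(t)-C)_+\,dt .$$
By (\ref{eq:T}), $\sum_iW_i\ge V^--2N\Lambda-\bar R$. By (\ref{eq:master}), the expectation of the right side is at least
$$F^*\big(1-96\sqrt{\epsilon\Delta}-480\epsilon-8\epsilon-2\epsilon\big).$$

Phase III either stores every video or fills at least $C-1$ units in order of estimated density. It thus obtains at least $1-\epsilon$ of the estimated fractional optimum. By (\ref{eq:decouple}), $F\ge e^{-2\delta}(1-\epsilon)\sum_iW_i$, and the theorem follows.

\section*{Proof of Theorem~\ref{th:online}}
Put $r=\sqrt{M/n}$, $\ell=\ln(4NKC)$ and $n'=\lfloor n/2\rfloor$. The assumption on $n$ says that $\epsilon\sqrt\ell\le r\le1$.

\noindent\textbf{Upper bounds.}
Take $\Lambda=4ND/M\ge4F^*/M$, $\Delta=\sqrt{M\ell/n'}$ and $\theta=\sqrt{\Delta/\epsilon}$. Every score has the form $\min\{1,\kappa\pi_k\}$ with $\kappa\le M/4$. Its empirical version errs by $\Delta$ or more with probability at most
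$$2\exp\big(-n'\Delta^2/(3\kappa)\big)\le2e^{-\ell}.$$
This is trivial if $\Delta>1$ or $\kappa=0$. Otherwise it follows from Bernstein's inequality when $\kappa\pi_k\le1$, and by monotonicity in $\pi_k$ when $\kappa\pi_k>1$. There are $2NK$ scores, so the SBSs are aligned with probability at least $1-\epsilon$.

Condition on the seed and on first halves for which the SBSs are aligned. Fix $i$, put $g_k=d+B\hat y_{i,k}$, and let $\hat\pi$ be the frequencies in its second half. Let $S^\circ$ be a set attaining $W_i$. Since $S_i$ is optimal for $\hat\pi$, its true value falls short of $W_i$ by at most
$$\sum_{k\in S_i}g_k(\hat\pi_k-\pi_k)+\sum_{k\in S^\circ}g_k(\pi_k-\hat\pi_k).$$
The second sum has mean zero. By Cauchy--Schwarz, the first has mean at most
$$\Big(\frac C{n'}\sum_kg_k^2\pi_k\Big)^{1/2}\le\sqrt{\frac C{n'}}\Big(d+B\Big(\sum_k\hat y_{i,k}\pi_k\Big)^{1/2}\Big).$$
Since $\sum_{i,k}\hat y_{i,k}\pi_k\le1$, these bounds sum over $i$ to at most $\sqrt{C/n'}\,(Nd+B\sqrt N)=O(NDr)$.

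Now use (\ref{eq:decouple}) and (\ref{eq:unit}). When the SBSs are not aligned, use $F\ge0$ and $V^-\le F^*\le ND$. This gives
$$F^*-\E F\le ND\big(96\sqrt{\epsilon\Delta}+e^{-C/2}+\epsilon+O(r)\big).$$
Here $\epsilon\Delta=O(\epsilon r\sqrt\ell)=O(r^2)$ and $e^{-C/2}\le\epsilon\le r$. So the expected excess delay is $O(Dr)$.

With pooled logs, choose an optimal placement for the frequencies of all $Nn$ requests. For any placement, $F$ is linear in $\pi$ with at most $M$ nonzero coefficients, each at most $ND$. The same Cauchy--Schwarz argument bounds the expected excess delay by $D\sqrt{M/(Nn)}=D\sqrt{C/n}$.

\noindent\textbf{Lower bounds.}
We follow Assouad's method. Let $\xi=r/5$ and form $M$ pairs of videos. Independently in each pair, a random member is \emph{good}, with popularity $(1+\xi)/(2M)$. The other is \emph{bad}, with popularity $(1-\xi)/(2M)$. All remaining videos have popularity zero.

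The optimum stores each good video once. Every slot that does not hold the first copy of a good video loses at least $B\xi/M$. The number $u$ of such slots equals the number of missing good videos. If $n_k$ is the number of copies of $k$, then
\begin{equation}
2u\ge\sum_{k\text{ good}}|n_k-1|+\sum_{k\text{ bad}}n_k .
\label{eq:u}
\end{equation}

Fix a paired video $k$, and condition on the seed and on all other pairs. The SBSs now act independently. For the log of one SBS, the Kullback--Leibler divergence between the cases $k$ good and $k$ bad is
$$\frac{n\xi}M\ln\frac{1+\xi}{1-\xi}\le\frac{3n\xi^2}M=\frac3{25}.$$
By Pinsker's inequality, the total variation distance is below $1/4$.

Let $p_i$ be the probability that SBS $i$ stores $k$ when $k$ is good. If some $p_i\ge1/2$, then $\E[n_k\mid k\text{ bad}]\ge1/4$. Otherwise
$$\Pr(n_k\text{ odd}\mid k\text{ good})=\frac{1-\prod_i(1-2p_i)}2\le\frac12,$$
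so $\E[\,|n_k-1|\mid k\text{ good}]\ge1/2$. In both cases, $k$ contributes at least $1/8$ to the expected right side of (\ref{eq:u}). Thus $\E u\ge M/8$, and the expected excess delay is at least $(D-d)\xi/8\ge Dr/80$.

With pooled logs, take $\xi=r/(5\sqrt N)$. The pooled log then has total variation distance below $1/4$ between the two cases. Hence $\Pr(n_k=0\mid k\text{ good})+\Pr(n_k\ge1\mid k\text{ bad})\ge3/4$. By (\ref{eq:u}), the expected excess delay is $\Omega(Dr/\sqrt N)$.

\section*{Proof of Theorem~\ref{th:lower}}
\noindent\textbf{Part (a).}
Let every estimate equal $1$. Give a uniformly random set of $M$ videos popularity $e^\delta$, and the rest $e^{-\delta}$. Then $\OPT=(d+B)Me^\delta$. The placement is independent of this set, so each slot contributes at most $(d+B)(e^{-\delta}+e^\delta M/K)$ in expectation.

\noindent\textbf{Part (b).}
Scale delays so that $B=1$, and drop the normalization of sizes. Take an integer $\nu\ge4$ and $C=2\nu+4$. The library consists of:
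\begin{itemize}
\item \emph{core} videos of nominal size $1$ and popularity $2$, in blocks $Q_1,\dots,Q_4$ of $\nu+1,\nu+1,\nu,\nu$ videos;
\item three videos of size $2$ and popularity $2$;
\item two videos of size $3$ and popularity $3+t$, where $|t|\le1/2$.
\end{itemize}
The actual core sizes are $1+\zeta_k$ with $\sum_k|\zeta_k|<1$. We choose the $\zeta_k$ generically subject to summing to zero on each block, so that their subset sums vanish only on unions of blocks. Then $\epsilon=3/(2\nu+4)$ and $\OPT=\Theta(\nu)$. Every feasible cache has nominal load at most $C$.

Define the \emph{defect} of a placement as $2C$ minus the nominal size of $S_1\cup S_2$, plus the number of missing core videos. It is an integer, and it is at least the number of core videos stored twice or not at all. If $j$ distinct videos of size $3$ are stored, then
$$F=F_0-\text{defect}+jt,\qquad F_0=2C+4\nu+2 .$$

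If the defect is zero, the caches are disjoint, nominally full, and cover the core. The $\zeta_k$ have nonpositive sum in each cache and total zero, so each cache holds a union of blocks. Three blocks do not fit. This leaves two types of placement, both feasible:
\begin{itemize}
\item \emph{Apart:} $Q_1$ and $Q_2$ are in different caches, and each cache holds a video of size $3$. Here $F=F_0+2t$.
\item \emph{Together:} $Q_1$ and $Q_2$ share a cache, and the videos of size $2$ fill the gaps of $2$ and $4$. Here $F=F_0$.
\end{itemize}
Hence $\OPT\ge F_0+2t_+$, and every placement loses at least its defect.

Let $\eta=\sqrt{\nu\delta}/3$, which is below $1/2$ because $\delta\le\epsilon$. At $t=\eta$, every placement not of type Apart loses at least $2\eta$. At $t=-\eta$, so does every placement not of type Together.

Suppose that a silent algorithm has expected loss at most $\lambda$ on all $\delta$-accurate inputs, with $\lambda<\eta/2$. We may treat its private coins as part of the seed. By Markov's inequality, with probability at least $1/2$ the seed yields both Together on the estimates $(-\eta,-\eta)$ of $t$ and Apart on $(\eta,\eta)$. For such a seed, $Q_1$ or $Q_2$ is in different caches in the two outputs.

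Pass from the first pair of estimates to the second by raising the two estimates alternately, each in $J=\lceil2\eta/\delta\rceil$ equal steps. Each of the $2J+1$ pairs is $\delta$-accurate when the true $t$ is the estimate of SBS $1$. Only one cache can change at each step. So every core video that changes caches is stored twice, or not at all, at some pair. Summing the expected losses over the pairs gives $(2J+1)\lambda\ge\nu/2$.

Since $J=O(\sqrt{\nu/\delta})$, we get $\lambda=\Omega(\sqrt{\nu\delta})$. The same bound holds trivially if $\lambda\ge\eta/2$. Dividing by $\OPT=\Theta(\nu)$ gives a relative loss of $\Omega(\sqrt{\delta/\nu})=\Omega(\sqrt{\epsilon\delta})$.

\end{document}
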